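# What Model Statistics Can Buy: Optimality of Linear Solvers for Few-Step Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast samplers for diffusion probabilistic models (DPMs) increasingly use quantities precomputed from the model. DPM-Solver-v3, for example, stores coefficients and bias vectors and combines network outputs linearly. How far can such a solver be from the best algorithm with the same number of function evaluations (NFE)? We prove that its form is optimal for models in generic position. Take any Lipschitz model on $\mathbb R^D$, randomly rotated and evaluated with finite precision and range. At each fixed NFE, no algorithm with $o(D^2)$ precomputed bits beats the best linear solver with fixed coefficients by more than $o(1)$, in per-coordinate root mean square error or Wasserstein distance. The optimum needs only $O(D)$ bits, and the threshold $D^2$ is sharp in order. For Gaussian data we identify the optimum: it is DDIM with retuned coefficients. We also show that sampling Gaussians of condition number $\kappa$ in total variation takes $(1+o(1))\,\ell(\kappa)\log D/(4\pi^2)$ exact evaluations, for an explicit $\ell(\kappa)\in[\log\kappa,\log16\kappa]$. This supplies a converse left open by Liu (2026).

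## 1 Introduction

DPMs [2, 3] generate a sample by evaluating a large network many times in sequence. Training-free solvers [4, 5, 6] reduce this cost by discretizing the diffusion ODE more accurately. Zheng et al. [1] observed that the best discretization depends on the model. They asked for the optimal parameterization, and proposed *empirical model statistics* (EMS): precomputed coefficients and biases that reduce the local error of a linear update.

Their question has a broader form. Once precomputation is allowed, a sampler could store principal components or a small auxiliary network. It could adapt its schedule to each sample [8], or take steps outside the span of the model outputs [9]. For a given model and NFE, what is the best that any such method can do?

Known lower bounds [10, 11] do not answer this question, because they concern worst-case distributions and hold up to logarithmic factors. We answer it for each Lipschitz model in generic position, with no loss in NFE or in the constant multiplying the error.

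- **Linear solvers are optimal** among all samplers with $o(D^2)$ bits of statistics (Theorem 3.2). If the orientation is random only within blocks of size $m$, the same holds with $o(mD)$ bits, and the optimal coefficients are diagonal matrices.
- **Small statistics suffice** (Theorem 3.3). The optimum is reached with $O(D)$ bits. For mean square error, it can be fitted on a dimension-independent number of reference samples.
- **For Gaussian data, parameterization alone reaches the optimum** (Theorem 3.4). Higher order, correctors and injected noise cannot improve on a deterministic first-order solver. This solver also attains the exact-arithmetic query complexity, including its leading constant (Theorem 3.5).

## 2 Background

### 2.1 Diffusion Probabilistic Models

A DPM corrupts data as $x_\lambda=\alpha_\lambda x_0+\sigma_\lambda\epsilon$, where $\epsilon\sim\mathcal N(0,I)$ and $\lambda=\log(\alpha_\lambda/\sigma_\lambda)$. Given a noise predictor $\hat\epsilon$, samples are generated by solving

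$$\frac{dx_\lambda}{d\lambda}=\frac{\dot\alpha_\lambda}{\alpha_\lambda}x_\lambda-\sigma_\lambda\hat\epsilon(x_\lambda,\lambda)\tag{1}$$

from a Gaussian initial value. We write $F(x,\lambda)$ for the network, in either noise or data parameterization. We write $\Phi(z)$ for the exact output from the seed $z\sim\mathcal N(0,I_D)$, and $p$ for its law.

The Euclidean norm is $|\cdot|$. Errors and Wasserstein distances use the per-coordinate norm $\|x\|=|x|/\sqrt D$. Thus $\mathbb E\|\hat x-\Phi(z)\|^2$ is the MSE reported in [1].

### 2.2 Fast Sampling with Model Statistics

DPM-Solver-v3 rewrites (1) using three vector-valued statistics $l_\lambda,s_\lambda,b_\lambda$. After discretization, each point that it computes is a stored bias plus an element-wise linear combination of the seed and earlier network outputs. The coefficients depend on the model but not on the seed. This is the structure whose optimality we study.

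## 3 Method

We first define the competing samplers, then reduce them to linear solvers, and finally solve the Gaussian case. Products of vectors are element-wise.

### 3.1 A Formulation of All Samplers with Model Statistics

Split the coordinates into $n$ blocks of size $m$, so that $D=nm$. The main case is $n=1$. Let $x[j]$ be the $j$-th block of $x$, and let $\|x\|_*=\max_j|x[j]|/\sqrt m$. Fix $N\ge1$, $L,R\ge1$ and $\tau\in(0,1]$.

**Assumption 3.1.** The available noise levels form a finite set $\Lambda$. The maps $F(\cdot,\lambda)$ and $\Phi$ are $L$-Lipschitz, $\|\Phi(0)\|\le L$, and $\|F(x,\lambda)\|_*\le L(1+\|x\|_*)$.

The network need not be an exact score, and it may include guidance. For $n=1$, the last condition only bounds $F(0,\lambda)$. For any $n$, it holds for a data predictor with pixel values in $[-L,L]$. Over a bounded range of $\lambda$, the Lipschitz property of $\Phi$ follows from that of the network by Grönwall's inequality.

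**Generic position.** An algorithm could hard-code a completely known model, so something must be hidden. We hide only the orientation within each block. For $U$ uniform on the block-diagonal group $O(m)^n$, set

$$F_U(x,\lambda)=UF(U^\top x,\lambda),\qquad \Phi_U(z)=U\Phi(U^\top z),\qquad p_U=U_\#p.$$

This is the model of the rotated data. The blocks may represent patches or frequency bands.

**General samplers.** A *sampler* is any measurable randomized procedure that receives $z$, makes $N$ adaptive calls, and outputs $\hat x$. A call at $(x,\lambda)$ returns $F_U(x,\lambda)+\tau\xi$, with a fresh $\xi\sim\mathcal N(0,I)$ representing finite precision. Queries and outputs satisfy $\|\cdot\|_*\le R$. Computation is unrestricted.

A *sampler with $S$ bits of statistics* is a list of at most $2^S$ samplers, together with an arbitrary rule that selects one after seeing $U$. The list may depend on $F$ and $\Phi$. For example, it may contain every sampler described by an $S$-bit program, including the weights of any auxiliary network.

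**Linear solvers.** Let $T=2N+2$ and let $G_1=z,G_2,\dots,G_T$ be independent standard Gaussian vectors. A *linear solver* $\theta=(a_{it},b_i,\lambda_i)$ computes

$$x_i=b_i+\sum_{t\le2i}a_{it}v_t\quad(1\le i\le N+1),\tag{2}$$

$$v_1=z,\qquad v_{2i}=G_{2i},\qquad v_{2i+1}=F(x_i,\lambda_i)+\tau G_{2i+1},\tag{3}$$

and outputs $X_\theta=x_{N+1}$. All parameters are deterministic, and each coefficient vector $a_{it}$ is constant on each block.

This family contains DDIM, DDPM, explicit Runge–Kutta and multistep methods, and DPM-Solver-v3 with block-constant EMS. Let $\Theta$ be the set of linear solvers with

$$\|a_{it}\|_*,\ \|b_i\|_*\le B:=(20LR/\tau)^{T+1},$$

and define

$$E^*=\inf_{\theta\in\Theta}\big(\mathbb E\|X_\theta-\Phi(z)\|^2\big)^{1/2},\qquad W^*=\inf_{\theta\in\Theta}W_2(\mathrm{Law}(X_\theta),p).$$

Replacing each $b_i$ by $Ub_i$ shows that these values are the same for every rotated model.

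### 3.2 Optimality of Linear Solvers

For $\varepsilon\in(0,1]$, put

$$\Gamma=\Big(\frac{2NLR}{\tau\varepsilon}\Big)^{CN^2},$$

where $C$ is a sufficiently large absolute constant. Note that $\Gamma$ does not depend on the dimension.

**Theorem 3.2** (Optimality, proof in Appendix B.3). *Suppose Assumption 3.1 holds, $m\ge\Gamma$, $\log|\Lambda|\le D/\Gamma$ and $S\le mD/\Gamma$. Fix a list of at most $2^S$ samplers. With probability at least $1-e^{-mD/\Gamma}$ over $U$, every sampler on the list satisfies*

$$\mathbb P\big(\|\hat x-\Phi_U(z)\|<E^*-\varepsilon\ \big|\ U\big)\le e^{-D/\Gamma},\tag{4}$$

$$W_2\big(\mathrm{Law}(\hat x\mid U),\,p_U\big)\ge W^*-\varepsilon.\tag{5}$$

By (4), a competitor beats the linear optimum by $\varepsilon$ only with exponentially small probability. Inequality (5) also covers samplers that do not try to follow the ODE.

The proof has three steps.

1. In the hidden coordinates, every new direction chosen by the sampler is a fresh Gaussian. Each run therefore follows (2), but with parameters that depend on the run.
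2. Up to a small error, few parameter values are possible. Concentration prevents the sampler from gaining by choosing among them.
3. This remains true over a number of successive runs proportional to $m$. The resulting probability is small enough for a union bound over all values of the statistics.

The next theorem shows that the bound is attained, and that the budget $mD$ has the right order.

**Theorem 3.3** (Attainment and threshold, proof in Appendix B.4). *Under the same assumptions, there is a fixed set $\Theta'\subset\Theta$ with $|\Theta'|\le\Gamma^{12ND}$ such that the following hold for every $U$.*

*(a) Some solver in $\Theta'$ has Wasserstein error at most $W^*+\varepsilon$.*

*(b) Minimize the average of $\|X_\theta-\Phi_U(z)\|$ over $\theta\in\Theta'$, using $\lceil\Gamma\rceil$ independent seeds. With probability at least $1-e^{-D}$, the minimizer has root mean square error at most $E^*+\varepsilon$.*

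*(c) With $\lceil mD\log_2(9L/\varepsilon)\rceil$ bits, one can approximate $\Phi_U$ to root mean square error $\varepsilon$ without any calls.*

We have not imposed the range $R$ on the procedures in Theorem 3.3. To impose it on linear solvers, project each block of each $x_i$ in (2) onto the ball of radius $R\sqrt m$. Theorems 3.2 and 3.3(a,b) hold for this family too. The proofs are unchanged, because the projection is 1-Lipschitz, commutes with $U$, and fixes admissible queries.

For $n=1$, the best error is therefore essentially constant as the statistics grow from order $D$ to $o(D^2)$ bits. Further progress requires storage comparable to a dense $D\times D$ matrix.

### 3.3 The Optimal Solver for Gaussian Data

Take $n=1$ and $p=\mathcal N(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $w_1^2,\dots,w_D^2$ with $w_j>0$. With $\alpha_\lambda=1$, the data predictor and the exact map from infinite noise are

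$$F(x,\sigma)=\mu+\Sigma(\Sigma+\sigma^2I)^{-1}(x-\mu),\qquad\Phi(z)=\mu+\Sigma^{1/2}z.$$

Assumption 3.1 holds with $L=\max(1,\|\mu\|,w_{\max})$.

**Retuned DDIM.** Choose nodes $\omega\in(0,\infty)^{2N+1}$. Define $0<u_1<\dots<u_{2N}$ by $\sum_k\arctan(u_l/\omega_k)=l\pi/2$. Start from $x=\mu+(\sum_k\omega_k)z$, and for $i=N,\dots,1$ update

$$x\leftarrow\rho_ix+(1-\rho_i)F(x,u_{2i}),\qquad\rho_i=(u_{2i-1}/u_{2i})^2.\tag{6}$$

This is the first-order update of [1] with $l_\lambda=b_\lambda=0$ and a suitable constant $s_\lambda$ on each step. Define

$$Z_\omega(w)=\prod_k\frac{\omega_k-w}{\omega_k+w},\qquad r_\omega(w)=w\,\frac{1+Z_\omega(w)}{1-Z_\omega(w)},$$

$$\mathcal E_N(\Sigma)^2=\min_{\omega\in[w_{\min},w_{\max}]^{2N+1}}\frac1D\sum_{j=1}^D\big(r_\omega(w_j)-w_j\big)^2.$$

**Theorem 3.4** (Gaussian optimum, proof in Appendix B.5). *With exact calls, (6) outputs $\mu+r_\omega(\Sigma^{1/2})z$. For every $\tau\ge0$:*

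*(a) Every $N$-call linear solver has root mean square error and Wasserstein error at least $\mathcal E_N(\Sigma)$.*

*(b) At the minimizing nodes, both errors of (6) are at most $(\mathcal E_N(\Sigma)^2+N\tau^2)^{1/2}$.*

*In particular, (4) and (5) hold with $\mathcal E_N(\Sigma)$ in place of $E^*$ and $W^*$.*

The $2N+1$ nodes determine the schedule and the parameterization together. In the worst case over Gaussians, we can also remove the restrictions on precision, range and noise levels, and let $N$ grow. Let $\mathsf K$ be the complete elliptic integral of the first kind, as a function of the modulus, and put

$$\ell(\kappa)=\pi\,\frac{\mathsf K(\sqrt{1-1/\kappa})}{\mathsf K(1/\sqrt\kappa)}\in[\log\kappa,\log16\kappa].$$

**Theorem 3.5** (Exact query complexity, proof in Appendix B.6). *Fix $\delta_0\in(0,1)$. Let $D\to\infty$, with $\kappa\ge2$ and $\log\kappa\le D^{o(1)}$. Allow exact calls at all $x\in\mathbb R^D$ and $\sigma>0$. The least call budget that suffices to sample every $\mathcal N(0,\Sigma)$ with $I\preceq\Sigma\preceq\kappa I$ to total variation error $\delta_0$ is*

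$$(1+o(1))\,\frac{\ell(\kappa)\log D}{4\pi^2}.$$

*Solver (6) attains this knowing only $\kappa$. The lower bound holds even with $D^{1+o(1)}$ bits of statistics about $\Sigma$.*

For a numerical illustration, take $\kappa=10^6$ and the nodes from fact (F5) in Appendix B.1. The relative error of (6) in every eigendirection is below $0.6\%$ at 5 NFE, and below $2\cdot10^{-5}$ at 10 NFE.

### 3.4 Comparison with Existing Results

Zheng et al. [1] optimize a local error within one family of solvers. Theorem 3.2 compares final errors against all algorithms. For Gaussians, Liu [12] gives $O((\log\kappa+\log D)\log D)$ exact calls at fixed accuracy and a lower bound for finite-bit transcripts, and leaves exact-query converses open. Theorem 3.5 gives such a converse with the sharp constant. Appendix A has further comparisons.

## 4 Conclusion

For a Lipschitz model in generic position, the best use of moderately sized statistics is to store the coefficients, biases and noise levels of a linear solver. For Gaussian data, a deterministic first-order solver is already optimal.

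**Limitations and broader impact.** The constant $\Gamma$ is large, so Theorem 3.2 is an asymptotic statement and does not certify present-day networks. Well-separated modes can violate a dimension-free Lipschitz bound. Random orientation also removes structure, such as pixel locality, that a small convolutional network could exploit. We do not claim that the local rule of [1] finds the optimal coefficients, and the fitting in Theorem 3.3 need not be computationally efficient. The work is theoretical and includes no experiments, although faster sampling can lower the cost of both useful and harmful generation.

## A Related Work

### A.1 Fast Sampling and Its Limits

Shaul et al. [7] show that non-stationary linear solvers contain the standard solver families, and fit their coefficients to reference samples. Theorem 3.2 shows when this family, enlarged by biases and fresh noise, is optimal among arbitrary algorithms. It is compatible with the gains reported in [8, 9], since practical methods can use prompts and the pixel basis.

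Xun and Price [10] prove a worst-case $\widetilde\Omega(\sqrt D)$ lower bound for approximate scores. Chen et al. [11] match it and extend their lower bounds to preprocessing. Those results describe the hardest distributions in total variation. Theorem 3.2 instead characterizes the error of each model satisfying Assumption 3.1 at a fixed NFE.

### A.2 Comparison with Existing Proof Techniques

Using rotations to force algorithms into a linear span goes back to Nemirovski and Yudin [13]. For matrix-vector oracles, Haar conditioning gives reductions to block Krylov methods [14, 15], and Lemma B.1 follows that argument. Exact optimality [16] and deterministic behavior [17] of first-order methods are known for particular random ensembles. Our model is an arbitrary Lipschitz map, and the algorithm has nearly quadratic advice about its orientation.

Removing advice by repetition is the multi-instance method from cryptography; see [18]. The functions $r_\omega$ are those of Zolotarev and Newman [19, 20]. Their use for matrix square roots is classical [22], so the main new part of Theorem 3.5 is its lower bound. Lemma B.6 uses Bernstein's majorant argument [23] to compare these functions with stochastic solvers.

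## B Proofs

### B.1 Standard Facts and Constants

**(F1)** If $f$ is a $c$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{u(f-\mathbb Ef)}\le e^{u^2c^2/2}$ [24]. Hence each tail at distance $u$ is at most $e^{-u^2/(2c^2)}$, and $\operatorname{Var}f\le c^2$. The expected maximum of $J$ such centered variables is at most $c\sqrt{2\log J}$.

**(F2)** If $\nu$ is a $c$-Lipschitz image of a standard Gaussian, then $W_2(\nu',\nu)\le c\sqrt{2\,\mathrm{KL}(\nu'\|\nu)}$ for all $\nu'$ [25].

**(F3)** If $g\sim\mathcal N(0,I_d)$ and $y$ is fixed, then $\mathbb P(|y+g|^2\le d/8)\le(e^{7/8}/8)^{d/2}\le e^{-0.6d}$. This is Anderson's inequality followed by the chi-square Chernoff bound.

**(F4)** A $d\times T$ standard Gaussian matrix with $T\le d$ has all singular values within $\sqrt T+u$ of $\sqrt d$, except with probability at most $2e^{-u^2/2}$ [26].

**(F5)** (Zolotarev [20, 21].) For $\kappa>1$ and $J\ge1$, there is $\omega^*\in[1,\sqrt\kappa]^J$ such that $Z_{\omega^*}$ attains its maximum modulus $\zeta$ on $[1,\sqrt\kappa]$ at $J+1$ points, with alternating signs. Moreover,

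$$\tfrac12e^{-\pi^2J/\ell(\kappa)}\le\zeta\le2e^{-\pi^2J/\ell(\kappa)}.$$

Appendices B.3 and B.4 use the constants

$$\alpha=\frac\varepsilon6,\qquad K=TB(1+BL)^{N+1},\qquad\beta=\Big(\frac{\alpha}{2KR}\Big)^2,$$

$$\eta=\frac{\alpha}{10KTLR},\qquad\delta=\frac{\alpha^2}{16K^2T\log(5B/\eta)},\qquad\gamma=\frac{\beta}{16T}.$$

These constants and their reciprocals are at most $(2NLR/(\tau\varepsilon))^{O(N^2)}$. The phrase "by the choice of $\Gamma$" marks an inequality that follows from the hypotheses once $\Gamma$ exceeds a fixed power of this bound.

### B.2 Exposing the Rotation

We describe runs in hidden coordinates, multiplying the seed, queries, answers and output by $U^\top$. A *block subspace* is a direct sum $V=\bigoplus_jV[j]$ with $V[j]\subset\mathbb R^m$. Its *rank* is $\max_j\dim V[j]$. This subsection allows $\tau=0$, arbitrary noise levels and unbounded queries.

**Lemma B.1.** *Fix a sampler and an integer $k$ with $kT\le m/2$. One can construct $U$, $k$ runs, and increasing histories $\mathcal H_0,\dots,\mathcal H_k$ with the following properties for each run $s$.*

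*(i) The history $\mathcal H_{s-1}$ determines a block subspace $V_s$ of rank at most $(s-1)T$.*

*(ii) The run reveals $G_1,\dots,G_T$, each standard Gaussian and independent of everything revealed before it. The query $(x_i,\lambda_i)$ is revealed before $G_{2i+1}$. With $z=G_1$ and $v_t$ as in (3), the queries and the output $x_{N+1}$ satisfy*

$$x_i[j]\in V_s[j]+\operatorname{span}(v_1[j],\dots,v_{2i}[j]).$$

*(iii) The pair $(z,x_{N+1})$ is determined by $\mathcal H_s$. Given $U$ and $\mathcal H_{s-1}$, it has the law of a fresh run on $F_U$, in hidden coordinates.*

*Proof.* We maintain a block subspace $V$ on which $U$ has been revealed, starting from $V=0$. The invariant is that, given everything revealed, the blocks of $U$ are independent and uniform subject to their values on $V$.

Conditioning Haar measure on the image or preimage of one vector gives Haar measure on a coset of its stabilizer. The invariant therefore survives revealing $Uv$ or $U^\top u$, whenever the vector is chosen from the revealed data and fresh independent randomness.

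At the start of a run, draw and reveal the sampler's private randomness. For the seed and for each answer, draw a fresh $G_t$, form $v_t$, and give $Uv_t$ to the sampler. Add $v_t[j]$ to $V[j]$ for each $j$. Given $U$ and the past, $UG_t$ is standard Gaussian, so the sampler's input has the correct law.

For a visible query or output $y$, work in each block separately. Write $y=y'+cu$, where $y'\in UV$ and $u\perp UV$ is a unit vector. If $c=0$, choose any such $u$ measurably. Reveal $U^\top u$, which is uniform on the unit sphere of $V^\perp$, and set

$$G_t=\chi\,U^\top u+P_Vg.$$

Here $g$ is a fresh standard Gaussian, and $\chi$ is an independent chi variable with $\dim V^\perp$ degrees of freedom. Then $G_t$ is standard Gaussian given the past. The space $V+\operatorname{span}(G_t)=V+\operatorname{span}(U^\top u)$ contains $U^\top y$, and becomes the new $V$.

Each run increases the rank by at most $T$. Taking $V_s$ to be the subspace at the start of run $s$ proves (i) and (ii). Given $U$, the sampler's seed, oracle noise and private randomness are fresh in each run, which proves (iii). ∎

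**Lemma B.2** (Repetition). *Let $A(V)$ be a jointly measurable family of sets of seed–output pairs. Suppose that each run $s\le k$ lands in $A(V_s)$ with probability at most $q$, given $\mathcal H_{s-1}$. Then, outside a set of $U$ of probability at most $q^{k/2}$, there is a $V$ of rank at most $kT$ with*

$$\mathbb P\big((z,x_{N+1})\in A(V)\mid U\big)\le\sqrt q.$$

*Proof.* Let $\mathcal A$ be the event that all $k$ runs land in their sets. Then $\mathbb P(\mathcal A)\le q^k$. By Markov's inequality, $\mathbb P(\mathcal A\mid U)\le q^{k/2}$ outside a set of probability at most $q^{k/2}$. If no suitable $V$ exists for $U$, successive conditioning with Lemma B.1(iii) gives $\mathbb P(\mathcal A\mid U)>q^{k/2}$. ∎

### B.3 Optimality of Linear Solvers

Set $k=\lfloor\delta m/T\rfloor\ge\delta m/(2T)$ and $q=e^{-\gamma D}$.

#### B.3.1 One Run

**Lemma B.3** (Stability). *Let $\theta\in\Theta$. If a sequence satisfies (3), and satisfies each equation in (2) up to an error of norm at most $\rho$, then $\|x_{N+1}-X_\theta\|\le K\rho$. As functions of $G=(G_1,\dots,G_T)$, both $X_\theta$ and $\Phi(z)$ are $K/(2\sqrt D)$-Lipschitz from $|\cdot|$ to $\|\cdot\|$.*

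*Proof.* Compare such a sequence with the exact recursion driven by $G'$. The distances $\Delta_i$ between their $i$-th points satisfy

$$\Delta_i\le\rho+B\sum_t\|G_t-G_t'\|+BL\sum_{l<i}\Delta_l.$$

Hence $\Delta_{N+1}\le(1+BL)^N\big(\rho+B\sqrt{T/D}\,|G-G'|\big)$. This proves the claims about $X_\theta$. The claim about $\Phi$ follows from $L\le K/2$. ∎

**Lemma B.4** (Few effective choices). *To each block subspace $V$ of rank at most $\delta m$, one can measurably assign a set $\Theta(V)\subset\Theta$ with*

$$\log|\Theta(V)|\le\frac{\alpha^2D}{4K^2},\tag{7}$$

*such that the following holds. Given $\mathcal H_{s-1}$, except with probability at most $T2^ne^{-\beta D/(4T)}$, some $\theta\in\Theta(V_s)$ satisfies $\|x_{N+1}-X_\theta(G)\|\le\alpha$.*

*Proof.* **The finite family.** The ball of radius $B\sqrt m$ in $V[j]$ has an $\eta\sqrt m/2$-net that contains $0$ and has at most $(5B/\eta)^{\delta m}$ points. The same set is an $\eta\sqrt m$-net for the balls of all sufficiently close subspaces. By compactness, we can therefore assign $\eta\sqrt m$-nets by a measurable rule with finitely many values.

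Let $\Theta(V)$ consist of the solvers whose bias blocks lie in these nets and whose coefficients lie in $\eta\mathbb Z\cap[-B,B]$. Then

$$\log|\Theta(V)|\le N\log|\Lambda|+n(T^2+T\delta m)\log(5B/\eta).$$

The term containing $\delta$ equals $\alpha^2D/(16K^2)$. Each of the other two is at most this large by the choice of $\Gamma$. This proves (7).

**Bad blocks.** Call block $j$ *bad at step $t$* if $|G_t[j]|>2\sqrt m$, or if

$$\operatorname{dist}\big(v_t[j],\ V_s[j]+\operatorname{span}(v_1[j],\dots,v_{t-1}[j])\big)<\tau\sqrt m/4.$$

Given the past, $v_t$ is a fixed vector plus either $G_t$ or $\tau G_t$. The subspace in the display has codimension at least $m/2$. By (F1) and (F3), the blocks are bad independently, each with probability at most $e^{-m/2}+e^{-0.3m}\le e^{-m/4}$.

If more than $\beta n$ blocks are ever bad, then more than $\beta n/T$ are bad at a single step. A union bound over steps and sets of blocks bounds this probability by $T2^ne^{-\beta D/(4T)}$. Assume from now on that at most $\beta n$ blocks are ever bad.

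**Bounded coefficients.** In a block that is never bad,

$$|v_t[j]|\le\big(L(1+R)+2\big)\sqrt m\le4LR\sqrt m.$$

By Lemma B.1, we can write $x_i[j]=b+\sum_{t\le2i}a_tv_t[j]$ with $b\in V_s[j]$. Let $y_t=b+\sum_{l\le t}a_lv_l[j]$. The distance bound gives

$$|a_t|\le\frac{4|y_t|}{\tau\sqrt m},\qquad|y_{t-1}|\le\Big(1+\frac{16LR}{\tau}\Big)|y_t|.$$

Since $|y_{2i}|\le R\sqrt m$, backward induction yields $|a_t|\le B$ and $|b|\le B\sqrt m$.

**Rounding.** Round these coefficients toward zero to the grid, and round the biases to the nets. On bad blocks, set all coefficients and biases to zero. Together with the noise levels used in the run, this defines some $\theta\in\Theta(V_s)$. The run satisfies (2) for this $\theta$ up to an error of norm at most

$$R\sqrt\beta+\eta(4LRT+1)\le\alpha/K.$$

Lemma B.3 completes the proof. ∎

We will use the following consequence. Suppose that, for each $\theta\in\Theta$, a function $\psi_\theta(z,x)$ is 1-Lipschitz in $x$, is $L$-Lipschitz in $z$, and satisfies $\mathbb E\psi_\theta(z,X_\theta)\ge0$. Put

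$$A(V)=\Big\{(z,x):\max_{\theta\in\Theta(V)}\psi_\theta(z,x)<-2\alpha\Big\}.$$

Given $\mathcal H_{s-1}$, the set $\Theta(V_s)$ is fixed and $G$ is standard Gaussian. By (F1) and Lemma B.3, each event $\psi_\theta(z,X_\theta)<-\alpha$ has probability at most $e^{-\alpha^2D/(2K^2)}$. If none of these events occurs and the conclusion of Lemma B.4 holds, the run lies outside $A(V_s)$. Thus, by (7) and the choice of $\Gamma$,

$$\mathbb P\big((z,x_{N+1})\in A(V_s)\mid\mathcal H_{s-1}\big)\le e^{-\alpha^2D/(4K^2)}+T2^{D/m}e^{-4\gamma D}\le q.\tag{8}$$

#### B.3.2 All Samplers

**Lemma B.5.** *Every $\theta\in\Theta$ satisfies*

$$\mathbb E\|X_\theta-\Phi(z)\|\ge E^*-\alpha,\qquad W_1(\mathrm{Law}(X_\theta),p)\ge W^*-2\alpha.$$

*Proof.* By (F1), the mean and root mean square errors differ by at most $K/\sqrt D\le\alpha$. This gives the first claim.

The zero solver shows that $W^*\le2L$. Let $w$ be the $W_1$ distance in the statement, and assume $w\le W^*$, since otherwise there is nothing to prove. Under an optimal coupling $(X,Y)$, Markov's inequality shows that the event $\|X-Y\|\le w+\alpha$ has probability at least $\alpha/(3L)$.

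Conditioned on this event, each marginal has relative entropy at most $\log(3L/\alpha)$ with respect to its original law. By (F2), the triangle inequality and the choice of $\Gamma$,

$$W^*\le w+\alpha+2K\sqrt{2\log(3L/\alpha)/D}\le w+2\alpha.\qquad∎$$

*Proof of Theorem 3.2.* First fix one sampler.

For (4), take $\psi_\theta(z,x)=\|x-\Phi(z)\|-E^*+\alpha$. Lemma B.5 shows that (8) applies. Here $A(V)$ is the event that the error is less than $E^*-3\alpha$, whatever $V$ is. By Lemma B.2, outside a set of $U$ of probability at most $q^{k/2}$, this event has conditional probability at most $\sqrt q\le e^{-D/\Gamma}$.

For (5), we may assume $W^*\ge6\alpha$. Kantorovich duality and Lemma B.5 give 1-Lipschitz functions $f_\theta$ with

$$\mathbb E_pf_\theta=0,\qquad\mathbb Ef_\theta(X_\theta)\ge W^*-2\alpha.$$

Apply (8) and Lemma B.2 to $\psi_\theta=f_\theta-W^*+2\alpha$. Outside a set of $U$ of probability at most $q^{k/2}$, there is a $V$ for which the 1-Lipschitz function $f=\max(0,\max_{\theta\in\Theta(V)}f_\theta)$ satisfies

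$$\mathbb E[f(x_{N+1})\mid U]\ge(W^*-4\alpha)(1-\sqrt q)\ge W^*-5\alpha.$$

The last step uses $2L\sqrt q\le\alpha$, which holds by the choice of $\Gamma$. On the other hand, (F1) and (7) give

$$\mathbb E_pf\le L\sqrt{2\log(|\Theta(V)|+1)/D}\le\alpha.$$

Hence the output law is at $W_1$ distance at least $W^*-6\alpha$ from $p$. Since $W_2\ge W_1$, rotating by $U$ gives (5).

Finally, take a union bound over both claims and all samplers on the list. The exceptional probability is at most

$$2\cdot2^Sq^{k/2}\le2\exp\Big(\frac{mD}{\Gamma}-\frac{\gamma\delta mD}{4T}\Big)\le e^{-mD/\Gamma},$$

because $\Gamma\ge12T/(\gamma\delta)$. ∎

### B.4 Attainment and Threshold

*Proof of Theorem 3.3.* The rotated model also satisfies Assumption 3.1, so we suppress $U$ in (a) and (b). Let $\eta'=\alpha/K^3$. Let $\Theta'$ consist of the solvers in $\Theta$ whose coefficients and bias coordinates lie in $\eta'\mathbb Z$. A volume bound gives at most $(5B/\eta')^D$ choices for each bias. Therefore

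$$\log|\Theta'|\le N\log|\Lambda|+(nT^2+TD)\log(5B/\eta')\le3TD\log(5B/\eta')\le12ND\log\Gamma.$$

**(a)** For $\theta\in\Theta$, put $c_i=1+\sum_{t\le2i}(\mathbb E\|v_t\|^2)^{1/2}$. Then $c_1=3$ and

$$c_{i+1}\le c_i+2+L+BLc_i\le(1+2BL)c_i,$$

so $c_{N+1}\le K^2$. Round $\theta$ toward zero to obtain $\theta'\in\Theta'$. The trajectory of $\theta$ satisfies the recursion of $\theta'$ up to an error of at most $\eta'(1+\sum_t\|v_t\|)$. Lemma B.3 gives

$$\big(\mathbb E\|X_\theta-X_{\theta'}\|^2\big)^{1/2}\le K^3\eta'=\alpha.$$

So the best errors in $\Theta'$ are at most $E^*+\alpha$ and $W^*+\alpha$.

**(b)** By (F1), each empirical average differs from its mean by more than $\alpha$ with probability at most $2e^{-\Gamma\alpha^2D/(2K^2)}$. By the choice of $\Gamma$, the union of these events over $\Theta'$ has probability at most $e^{-D}$. Outside it, the minimizer has mean error at most $E^*+3\alpha$, and hence root mean square error at most $E^*+4\alpha$.

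**(c)** Let $\rho=\varepsilon/(3L)$. The group $O(m)$ has a $\rho$-net in operator norm of size at most $(3/\rho)^{m^2}$. Store a net point for each block, obtaining $\widehat U$, and output $\Phi_{\widehat U}(z)$. The error is at most $\rho\|\Phi(\widehat U^\top z)\|+L\rho\|z\|$. Its root mean square is at most $3L\rho=\varepsilon$. ∎

### B.5 Gaussian Data

The following lemma compares a stochastic solver with a deterministic one at all eigenvalues simultaneously.

**Lemma B.6** (Domination). *Let $Q(y)=\prod_{i=1}^N(y+\sigma_i^2)$. Let $P$ be a sum of squares of real polynomials of degree at most $N$, and put $\varphi(w)=\sqrt{P(w^2)}/Q(w^2)$. For any $0<a\le b$, there is $\omega\in[a,b]^{2N+1}$ such that $r_\omega(w)$ lies between $w$ and $\varphi(w)$ for every $w\in[a,b]$.*

*Proof.* Let $f(w)=wQ(w^2)$ and $H(w)=P(w^2)-f(w)^2$. The polynomial $H$ is real and even, has degree $4N+2$, and has leading coefficient $-1$. For real $y$,

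$$H(\mathrm iy)=P(-y^2)+|f(\mathrm iy)|^2\ge|f(\mathrm iy)|^2.$$

In particular, its roots on the imaginary axis have even multiplicity. Form a monic real polynomial $h$ from the roots of $H$ in the open left half-plane and half of each multiplicity on the axis. Then $\deg h=2N+1$ and $H(w)=h(w)h(-w)$.

On the imaginary axis, $|f|\le|h|$. Thus $f/h$ has no poles in the closed right half-plane, and it tends to $1$ at infinity. The maximum principle gives $|f/h|\le1$ on that half-plane.

For $0\le c<1$, the real polynomial $g=h-cf$ therefore has no zeros in the open right half-plane. Its leading coefficient is positive. Factoring $g$ shows that $|g(-w)|\le g(w)$ for $w>0$. Since $f$ is odd, letting $c\to1$ gives

$$0<2f(w)\le h(w)-h(-w).$$

Put $Z(w)=h(-w)/h(w)$, which lies in $[-1,1)$. We obtain

$$\frac{\varphi(w)^2}{w^2}-1=Z(w)\frac{h(w)^2}{f(w)^2},\qquad\frac{h(w)^2}{f(w)^2}\ge\frac4{(1-Z(w))^2}.$$

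Because $\big(\frac{1+Z}{1-Z}\big)^2-1=\frac{4Z}{(1-Z)^2}$, the number $w\frac{1+Z}{1-Z}$ lies between $w$ and $\varphi(w)$.

It remains to move the nodes into $[a,b]$. Write $Z(w)=\prod_k\frac{\xi_k-w}{\xi_k+w}$, where $\operatorname{Re}\xi_k\ge0$. A conjugate pair contributes the factor

$$\frac{|\xi|^2+w^2-2w\operatorname{Re}\xi}{|\xi|^2+w^2+2w\operatorname{Re}\xi}\ \ge\ \Big(\frac{|\xi|-w}{|\xi|+w}\Big)^2.$$

Replace each pair by two copies of $|\xi|$, and then project every node onto $[a,b]$. For $w\in[a,b]$, both operations move $Z(w)$ toward zero without crossing it. Since $(1+Z)/(1-Z)$ is increasing in $Z$, the lemma follows. ∎

*Proof of Theorem 3.4.* Let $h(w)=\prod_k(w+\omega_k)$. The argument of $h(\mathrm iu)$ is $\sum_k\arctan(u/\omega_k)$. The even and odd parts of $h$ are therefore

$$h_{\rm e}(w)=\Big(\sum_k\omega_k\Big)\prod_{i=1}^N(w^2+u_{2i-1}^2),\qquad h_{\rm o}(w)=w\prod_{i=1}^N(w^2+u_{2i}^2).$$

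In an eigendirection with variance $w^2$, step $i$ of (6) multiplies $x-\mu$ by $(w^2+u_{2i-1}^2)/(w^2+u_{2i}^2)$. The total multiplier of $z$ is thus $wh_{\rm e}(w)/h_{\rm o}(w)=r_\omega(w)$.

Each call adds independent noise of variance at most $\tau^2$ per coordinate, and later steps contract it. This proves (b), since the Wasserstein error is at most the root mean square error.

For (a), induction on the calls shows that any linear solver outputs

$$X_\theta=\text{constant}+Q(\Sigma)^{-1}\sum_{t=1}^TP_t(\Sigma)G_t,\qquad\deg P_t\le N,\tag{9}$$

where $Q$ is formed from its noise levels. Its standard deviation in the $j$-th eigendirection is $\varphi(w_j)$, with $P=\sum_tP_t^2$. Under any coupling with $p$, the mean square difference in that direction is at least $(\varphi(w_j)-w_j)^2$. By Lemma B.6, a single $\omega\in[w_{\min},w_{\max}]^{2N+1}$ makes this at least $(r_\omega(w_j)-w_j)^2$ for all $j$. Averaging over $j$ proves (a). ∎

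### B.6 Exact Query Complexity

*Proof of Theorem 3.5.* Use (F5) with $J=2N+1$, and write $\ell=\ell(\kappa)$.

**Upper bound.** Run (6) with the nodes $\omega^*$. In each eigendirection, the ratio of the output and target standard deviations differs from $1$ by at most $2\zeta/(1-\zeta)$. For $\zeta\le1/4$, the Gaussian relative entropy formula and Pinsker's inequality bound the total variation error by $O(\sqrt D\,\zeta)$. It therefore suffices to take

$$N=\Big\lceil\frac{\ell}{2\pi^2}\log\frac{C'\sqrt D}{\delta_0}\Big\rceil$$

for an absolute constant $C'$.

**The hard spectrum.** Fix $c\in(0,1)$ and let $N=\lfloor(1-c)\ell\log D/(4\pi^2)\rfloor$. Samplers with fewer calls can be padded to $N$ calls. Let $w_1<\dots<w_T$ be the $T=2N+2$ alternation points in (F5). We claim that

$$\max_j|Z_\omega(w_j)|\ge\zeta\quad\text{for every }\omega\in(0,\infty)^{2N+1}.\tag{10}$$

Otherwise $Z_{\omega^*}-Z_\omega$ is nonzero and has at least $2N+1$ positive zeros. Its numerator is $h^*(-w)h(w)-h(-w)h^*(w)$, where $h(w)=\prod_k(w+\omega_k)$ and $h^*(w)=\prod_k(w+\omega_k^*)$. This is an odd polynomial of degree at most $4N+1$, so it has at most $2N$ positive zeros. This contradiction proves (10).

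Choose $\Sigma$ with eigenvalues $w_j^2$ on eigenspaces $E_j$, each of dimension at least $M=\lfloor D/T\rfloor$. Rotate it by a uniform $U\in O(D)$. For this proof, set

$$\eta=\zeta/2,\qquad k=\lfloor M/(2T)\rfloor,\qquad q=2Te^{-\eta^2M/16}.$$

Since $T\le D^{o(1)}$, (F5) gives $\eta^2M\ge D^{c-o(1)}$. Also $k\ge D^{1-o(1)}$.

**A test for the output.** For a subspace $V$ of dimension at most $kT$, let $\Pi_j$ be the orthogonal projection onto $E_j\cap V^\perp$. Its rank $d_j$ is at least $M/2$. Define

$$A(V)=\Big\{x:\ 1-\eta\le\frac{|\Pi_jx|}{w_j\sqrt{d_j}}\le1+\eta\ \text{ for all }j\Big\}.$$

By (F4) with one column, $p(A(V))\ge1-q$ for large $D$.

Apply Lemma B.1 with $n=1$ and $\tau=0$, and take $V=V_s$. The induction leading to (9) applies to each realization of run $s$. Now $P_t$ and $Q$ depend on the run, and the constant term is a sum of functions of $\Sigma$ applied to vectors in $V$. Each $\Pi_j$ annihilates that term, so

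$$\Pi_jx_{N+1}=\sum_{t=1}^T\frac{P_t(w_j^2)}{Q(w_j^2)}\,\Pi_jG_t.$$

For large $D$, we have $T\le\eta^2M/8$. Apply (F4) with $u=\eta\sqrt{d_j}/2$. Given $\mathcal H_{s-1}$, except with probability at most $q$, every matrix $(\Pi_jG_1,\dots,\Pi_jG_T)$ has all its singular values in $(1\pm\eta)\sqrt{d_j}$. On this event, whatever coefficients the run used,

$$(1-\eta)\varphi(w_j)\le\frac{|\Pi_jx_{N+1}|}{\sqrt{d_j}}\le(1+\eta)\varphi(w_j),$$

where $\varphi$ is defined from $P=\sum_tP_t^2$ and $Q$ as in Lemma B.6.

If also $x_{N+1}\in A(V)$, then $\varphi(w_j)/w_j\in\big[\frac{1-\eta}{1+\eta},\frac{1+\eta}{1-\eta}\big]$ for all $j$. Lemma B.6 then gives nodes with $|Z_\omega(w_j)|\le\eta<\zeta$ for all $j$, contradicting (10). Each run therefore lands in $A(V_s)$ with conditional probability at most $q$.

**Removing the statistics.** By Lemma B.2, outside a set of $U$ of probability at most $q^{k/2}$, the sampler has total variation error at least $1-q-\sqrt q$. This tends to $1$. Moreover,

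$$q^{k/2}\le\exp\big(-D^{1+c-o(1)}\big).$$

A union bound over $2^{D^{1+o(1)}}$ samplers shows that, for some $U$, all of them have error greater than $\delta_0$. Since $c$ was arbitrary, the lower bound follows. ∎
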